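# A SHORT PROOF OF THE LOW TEMPERATURE SPECTRAL BOUNDS FOR THE METROPOLIS ALGORITHM AND THE GIBBS SAMPLER

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the main result of Ingrassia (1994), with constants at least as good as the original ones. On a finite state space with a nonconstant energy of critical depth $m$, the Metropolis algorithm and the random scan Gibbs sampler have spectral gaps of order $e^{-m/T}$ as $T\to0$. The gap equals $1-\lambda_2$ at all temperatures for the Gibbs sampler and, when $m>0$, below an explicit temperature for the Metropolis algorithm. One elementary lemma about step functions bounds the smallest Metropolis eigenvalue without odd cycles and also compares the two algorithms. We show as well that an auxiliary bound used in the original proof is false as printed, and we correct it.

*AMS subject classifications.* Primary 60J10; secondary 15A42.

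*Key words and phrases.* Gibbs sampler, Metropolis algorithm, smallest eigenvalue, spectral gap.

## 1. Introduction

Let $H$ be a nonconstant energy on a set $\Omega$ of $N$ states. The Metropolis algorithm and the Gibbs sampler simulate the distribution proportional to $e^{-H/T}$ by running a reversible Markov chain. If the chain has eigenvalues $1>\lambda_2\ge\dots\ge\lambda_{\min}$, its speed of convergence is governed by the spectral gap $1-\rho$, where $\rho=\max\{\lambda_2,|\lambda_{\min}|\}$.

Ingrassia (1994) estimated this gap for both algorithms. We cite his results with the prefix I. His main result is spread over Theorems I.4.1, I.4.3, I.4.6, I.5.1, I.5.2, I.5.5 and I.6.3. In the notation of Sections 2 and 5, it consists of three assertions.

**(A)** For every $T>0$, the Metropolis matrix $P$ satisfies
$$\frac{Z_T}{b_\Gamma\gamma_\Gamma d^*}\,e^{-m/T}\le 1-\lambda_2(P)\le\frac{Z_TN^2}{4d^*}\,e^{-m/T}.$$

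**(B)** If $m>0$, then $\rho(P)=\lambda_2(P)$ below the explicit temperature $T_*$ recalled in Section 6.1.

**(C)** For every $T>0$, the Gibbs sampler $RG$ on $\{0,\dots,c-1\}^S$ satisfies
$$\frac{Z_T}{b_\Gamma\gamma_\Gamma c|S|}\,e^{-m/T}\le 1-\lambda_2(RG)\le\frac{Z_TN^2}{4|S|}\,e^{-m/T}.$$
Moreover, $\rho(RG)=\lambda_2(RG)$ at low temperature, and the two single-site dynamics have gaps of the same order as $T\to0$.

The shortest route to such statements that we can assemble from the literature has four ingredients.

1. Paths and a test function give the order of $1-\lambda_2$ [Holley and Stroock (1988), Diaconis and Stroock (1991), Sinclair (1992)].
2. Odd cycles bound $\lambda_{\min}$ [Diaconis and Stroock (1991); see also Greenhill (2013)]. For the Metropolis chain, one must estimate the holding probabilities, lead each state to a loop without going uphill and count the overlaps of the resulting cycles.
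3. The Gibbs sampler is an average of projections, so it has no negative eigenvalues [Liu, Wong and Kong (1995), Dyer, Greenhill and Ullrich (2014)]. The identity $\rho(RG)=\lambda_2(RG)$ for all $T$ is already in Frigessi, Hwang, Sheu and Di Stefano (1993).
4. The two algorithms can be compared through Theorem 2 of Qin, Ju and Wang (2023), together with the spectrum of the independence sampler [Liu (1996)].

We keep the first and third ingredients and prove them in a few lines. The second and fourth are replaced by a single device: the number $f(x)$ is replaced by a step function of height $f(x)$ and width $e^{-H(x)/T}$. This removes the weights from the quadratic forms. The bound on $\lambda_{\min}$ then follows from the parallelogram law and one path, which may go up or down. The comparison follows from expanding a square.

The step functions encode the level set decomposition with which Rudolf and Ullrich (2013) showed that a positive proposal gives a positive Metropolis chain. The alternating sum along a path comes from Diaconis and Stroock (1991). We have not seen the two combined to bound $\lambda_{\min}$ for a proposal that need not be positive and may be periodic.

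The original proof of (B) relies on Theorem I.4.4. That theorem and its consequence, Theorem I.4.5, are false as printed. Our proof of (A)–(C) uses neither.

Section 2 fixes notation and Section 3 contains the lemma. Section 4 proves (A) and (B), and Section 5 proves (C). Section 6 compares the constants, gives a threshold depending only on $m$ and $N$, and corrects the two false statements.

## 2. Notation and variational formulas

Let $G=[\Omega,E]$ be a connected simple graph with degrees $d(x)$ and maximum degree $d^*$. Assume that $H$ is nonconstant and $\min H=0$. For $T>0$, put
$$w(x)=e^{-H(x)/T},\qquad w(L)=\sum_{x\in L}w(x),\qquad Z_T=w(\Omega)\in[1,N].$$
For an edge $e=\{x,y\}$, put $w_e=\min\{w(x),w(y)\}$. The Metropolis matrix has $P(x,y)=w_e/(d^*w(x))$ on edges and vanishes at the other off-diagonal entries. Thus
$$d^*P(x,x)=d^*-d(x)+\sum_{y:\{x,y\}\in E}\Big(1-\frac{w(y)}{w(x)}\Big)^+. \tag{1}$$

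We use the inner product $\langle f,g\rangle=\sum_xw(x)f(x)g(x)$, with norm $\|\cdot\|$. Define
$$D(f)=\sum_{e=\{x,y\}\in E}w_e\,(f(x)-f(y))^2$$
and, for nonempty $L\subseteq\Omega$,
$$V_L(f)=\min_{a\in\mathbb R}\sum_{x\in L}w(x)(f(x)-a)^2=\frac1{2w(L)}\sum_{x,y\in L}w(x)w(y)(f(x)-f(y))^2. \tag{2}$$
Write $V=V_\Omega$. For any transition matrix $K$ reversible with respect to $w$, the quantity $1-\lambda_2(K)$ is the minimum of $\langle f,(I-K)f\rangle/V(f)$ over nonconstant $f$. Since $\langle f,(I-P)f\rangle=D(f)/d^*$, the eigenvalues of $P$ satisfy
$$d^*(1-\lambda_2)=\min_{f\text{ nonconstant}}\frac{D(f)}{V(f)},\qquad d^*(1+\lambda_{\min})=\min_{f\ne0}\frac{2d^*\|f\|^2-D(f)}{\|f\|^2}. \tag{3}$$

The geometric quantities are those of Ingrassia (1994). Paths are self-avoiding, and the *elevation* of a path is the maximum of $H$ on it. Let $H_{xy}$ be the least elevation of a path from $x$ to $y$. The *critical depth* is
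$$m=\max_{x,y}\{H_{xy}-H(x)-H(y)\}\ge0.$$
A family $\Gamma=\{\gamma_{xy}\}$, with one path for each ordered pair of distinct states, is *admissible* if each $\gamma_{xy}$ has elevation at most $m+H(x)+H(y)$. Fix any such family. Let $\gamma_\Gamma$ be the largest number of edges in one of its paths, and let $b_\Gamma$ be the largest number of its paths through one directed edge.

Finally, $\delta$ is the smallest nonzero change of $H$ along an edge. The set $\Lambda=\{x:P(x,x)>0\}$ is nonempty by (1), and $r^*$ is the largest distance in $G$ from a state to $\Lambda$.

## 3. A preliminary result: lifting to step functions

Add to $G$ a vertex $\infty$ with $H(\infty)=+\infty$, and join it to every $x$ with $d(x)<d^*$. Call the new graph $G^+=[\Omega\cup\{\infty\},E^+]$. By (1), a state belongs to $\Lambda$ exactly when it has a neighbour of higher energy in $G^+$.

Given $f:\Omega\to\mathbb R$, define vectors in $L^2[0,1]$, whose norm we denote by $|\cdot|$:
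$$F_x=f(x)\,1_{[0,w(x)]}\quad(x\in\Omega),\qquad F_\infty=0.$$

**LEMMA 3.1.** *For $x,y\in\Omega$,*

(a) $|F_x|^2=w(x)f(x)^2$;

(b) $|F_x-F_y|^2\ge\min\{w(x),w(y)\}\,(f(x)-f(y))^2$;

(c) $|F_x\pm F_y|^2\ge\big(1-e^{-|H(x)-H(y)|/T}\big)|F_x|^2$, *and this also holds for $y=\infty$.*

PROOF. Part (a) is immediate. For (b), integrate only over the shorter interval. For (c), the angle $\varphi$ between the two indicator functions satisfies
$$\cos^2\varphi=\frac{\min\{w(x),w(y)\}^2}{w(x)w(y)}=e^{-|H(x)-H(y)|/T},$$
and $F_x$ is at distance at least $|F_x|\sin\varphi$ from every multiple of $1_{[0,w(y)]}$. The case $y=\infty$ is an equality. □

## 4. Results for the Metropolis algorithm

### 4.1. Estimates of $\lambda_2$

The first estimate is the classical path computation.

**THEOREM 4.1.** *For every $T>0$ and every admissible $\Gamma$,*
$$1-\lambda_2\ge\frac{Z_T}{b_\Gamma\gamma_\Gamma d^*}\,e^{-m/T}.$$

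PROOF. Admissibility gives $w(x)w(y)\le e^{m/T}w_e$ for each edge $e$ of $\gamma_{xy}$. By the Cauchy–Schwarz inequality,
$$w(x)w(y)(f(x)-f(y))^2\le\gamma_\Gamma e^{m/T}\sum_{e=\{u,v\}\in\gamma_{xy}}w_e(f(u)-f(v))^2.$$
Sum over ordered pairs. Each edge occurs at most $2b_\Gamma$ times, so (2) gives $2Z_TV(f)\le2b_\Gamma\gamma_\Gamma e^{m/T}D(f)$. Now apply (3). □

For the opposite bound we use a signed version of the test function of Holley and Stroock (1988).

**THEOREM 4.2.** *For every $T>0$, we have $1-\lambda_2\le Z_T/d^*$. If $m>0$, then also*
$$1-\lambda_2\le\min\Big\{\frac{N^2}{8d^*},\frac N4\Big\}\,e^{-m/T}. \tag{4}$$

PROOF. The indicator of a state of energy $0$ has $D\le Z_T-1$ and $V=(Z_T-1)/Z_T$. This proves the first bound.

Suppose $m>0$. Choose $x,y$ attaining $m$, and put $h=H_{xy}$. Then $H(x),H(y)\le h-m$, so $x$ and $y$ belong to $U=\{H<h\}$. By the definition of $h$, they lie in different components of $U$. Let $f$ be $1$ on the component of $x$, $-1$ on the rest of $U$ and $0$ outside $U$.

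The function $f$ changes only along edges leaving $U$, and it changes there by $1$. There are at most $\min\{N^2/4,d^*N/2\}$ such edges, each with $w_e\le e^{-h/T}$. Keeping only $x$ and $y$ in (2),
$$V(f)\ge e^{-(h-m)/T}\min_a\{(1-a)^2+(1+a)^2\}=2e^{-(h-m)/T}.$$
Now (3) gives (4). □

Since $Z_T\ge1$ and $N\ge2$, these two theorems prove (A), whether $m>0$ or $m=0$.

### 4.2. An estimate of $\lambda_{\min}$

**THEOREM 4.3.** *Let $\theta,k>0$. Suppose that every $x\in\Omega$ is within distance $k$ in $G^+$ of a vertex $y$ with $|H(y)-H(x)|\ge\theta$. Then, for every $T>0$,*
$$1+\lambda_{\min}\ge\frac{1-e^{-\theta/T}}{d^*Nk}.$$
*The hypothesis always holds with $\theta=\delta$ and $k=r^*+1$.*

PROOF. By Lemma 3.1(b) and the parallelogram law,
$$D(f)\le\sum_{\{x,y\}\in E}|F_x-F_y|^2=2\sum_{x\in\Omega}d(x)|F_x|^2-\sum_{\{x,y\}\in E}|F_x+F_y|^2.$$
We have $\|f\|^2=\sum_x|F_x|^2$. An edge $\{x,\infty\}$ has $|F_x+F_\infty|^2\le2(d^*-d(x))|F_x|^2$. Hence
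$$2d^*\|f\|^2-D(f)\ge\sum_{\{x,y\}\in E^+}|F_x+F_y|^2. \tag{5}$$

Choose $x_0\in\Omega$ with $|F_{x_0}|^2\ge\|f\|^2/N$. Take a path $x_0,\dots,x_j$ in $G^+$ with $j\le k$ and $|H(x_j)-H(x_0)|\ge\theta$. By Lemma 3.1(c), the Cauchy–Schwarz inequality and (5),
$$\begin{aligned}
(1-e^{-\theta/T})\frac{\|f\|^2}{N}&\le\big|F_{x_0}-(-1)^jF_{x_j}\big|^2\\
&=\Big|\sum_{i=1}^j(-1)^{i-1}(F_{x_{i-1}}+F_{x_i})\Big|^2\le k\,\big(2d^*\|f\|^2-D(f)\big).
\end{aligned}$$
The bound follows from (3).

For the last assertion, go from $x$ to $\Lambda$ in at most $r^*$ steps, and then to a higher neighbour in $G^+$. Stop after the first step that changes the energy. □

### 4.3. The value of $\rho(P)$

**THEOREM 4.4.** *Suppose that $m>0$ and*
$$e^{\delta/T}\ge2,\qquad e^{m/T}\ge\tfrac14(r^*+1)N^3. \tag{6}$$
*Then $\rho(P)=\lambda_2$.*

PROOF. By Theorems 4.3 and 4.2,
$$1+\lambda_{\min}\ge\frac1{2d^*N(r^*+1)}\ge\frac{N^2}{8d^*}e^{-m/T}\ge1-\lambda_2.$$
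Thus $-\lambda_2\le\lambda_{\min}\le\lambda_2$. □

This proves (B), because $T<T_*$ implies (6); see Section 6.1.

NOTE 4.1. The hypothesis $m>0$ cannot be dropped. For two states, $m=0$ and $\lambda_2=\lambda_{\min}=-e^{-\delta/T}$.

## 5. Results for the Gibbs sampler

Let $\Omega=\{0,\dots,c-1\}^S$, with $S$ finite and $c\ge2$. Two configurations are adjacent if they differ at exactly one site. Then $d^*=(c-1)|S|$, and $P$ is the single-site Metropolis dynamics, which we denote by $RM$.

A *line in direction $s$* is a set of $c$ configurations that agree outside the site $s$. The matrix $RG_s$ resamples the configuration on its line in direction $s$, with probabilities proportional to $w$. The Gibbs sampler is $RG=|S|^{-1}\sum_sRG_s$.

**THEOREM 5.1.** *For every $T>0$, the eigenvalues of $RG$ are nonnegative, so that $\rho(RG)=\lambda_2(RG)$. Moreover,*
$$\frac{c-1}{c}\le\frac{1-\lambda_2(RG)}{1-\lambda_2(RM)}\le c-1. \tag{7}$$

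PROOF. The operator $RG_s$ is the orthogonal projection onto the functions that are constant on each line in direction $s$. Hence $RG$ is positive semidefinite, and
$$\langle f,(I-RG)f\rangle=\frac1{|S|}\sum_LV_L(f),$$
where the sum is over all lines. Each edge lies in exactly one line, so $D=\sum_LD_L$, where $D_L$ collects the edges of $L$. We claim that
$$V_L(f)\le D_L(f)\le c\,V_L(f).$$

The first inequality follows from (2), since $w(x)w(y)/w(L)\le\min\{w(x),w(y)\}$. For the second, subtract from $f$ its weighted mean on $L$, which changes neither side. Lemma 3.1(a) and (b) then give
$$D_L(f)\le\sum_{\{x,y\}\subseteq L}|F_x-F_y|^2=c\sum_{x\in L}|F_x|^2-\Big|\sum_{x\in L}F_x\Big|^2\le c\,V_L(f).$$

Summing over lines places $\langle f,(I-RG)f\rangle$ between $D(f)/(c|S|)$ and $D(f)/|S|$. Since $\langle f,(I-RM)f\rangle=D(f)/((c-1)|S|)$, dividing by $V(f)$ and minimizing proves (7). □

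**THEOREM 5.2.** *For every $T>0$ and every admissible $\Gamma$,*
$$\frac{Z_T}{b_\Gamma\gamma_\Gamma c|S|}\,e^{-m/T}\le1-\rho(RG)\le\frac{Z_TN^2}{4|S|}\,e^{-m/T}.$$
*For fixed $\Omega$ and $H$, both $e^{m/T}(1-\rho(RG))$ and $e^{m/T}(1-\rho(RM))$ stay bounded away from $0$ and $\infty$ as $T\to0$.*

PROOF. The inequalities follow from (A) and Theorem 5.1. As $1\le Z_T\le N$, they settle the assertion for $RG$. For $RM$, write $1-\rho=\min\{1-\lambda_2,1+\lambda_{\min}\}$. The first term has order $e^{-m/T}$ by (A), and the second stays bounded away from $0$ by Theorem 4.3. □

This completes the proof of (A), (B) and (C).

## 6. Discussion

### 6.1. Comparison with the original constants

Ingrassia chooses a shortest path from each state to $\Lambda$. It becomes an odd cycle by following the loop at its end and returning. Let $b_\Sigma$ be the largest number of these paths through one edge of $G$, and put
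$$A=2b_\Sigma r^*+b_\Sigma+1,\qquad B=b_\Sigma+1.$$
The threshold in Theorem I.4.6 is
$$T_*=\min\Big\{m\Big(\log\frac{N^3(A+B)}8\Big)^{-1},\ \frac\delta{\log2}\Big\}.$$
Since $b_\Sigma\ge1$ whenever $r^*\ge1$, we have $A+B\ge2(r^*+1)$. Thus $T<T_*$ implies (6), and Theorem 4.4 covers the whole original range.

Theorem 4.1 is Theorem I.4.1. For $m>0$, the bound (4) improves Theorem I.4.3 by a factor of at least $2Z_T$. Theorem I.6.3 is (A) with $d^*=(c-1)|S|$.

Theorems 5.1 and 5.2 contain Theorems I.5.1–I.5.5; the lower bound on $\lambda_{\min}(RG)$ in Theorem I.5.3 is never positive. We need neither the specially rerouted paths of Section I.5.1 nor the restrictions on $m$ and $T$ in Theorems I.5.4 and I.5.5.

### 6.2. A threshold depending only on $m$ and $N$

The path in Theorem 4.3 need not be monotone, and this allows $\delta$ and $r^*$ to be removed.

**PROPOSITION 6.1.** *If $e^{m/T}\ge2N^3$, then $\rho(P)=\lambda_2$.*

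PROOF. The hypothesis forces $m>0$. As $\max H\ge m$ and $\min H=0$, every state $x_0$ differs in energy from some state by at least $m/2$. Take a shortest path $x_0,\dots,x_j$ in $G^+$ to a vertex with this property.

By minimality, $x_0,\dots,x_{j-2}$ are not adjacent to $\infty$, so they have degree $d^*$. Also by minimality, each state is equal or adjacent to at most three of them. Hence $(j-1)(d^*+1)\le3N$, and so $j\le4N/d^*$. Theorem 4.3 with $\theta=m/2$, together with (4), gives
$$1+\lambda_{\min}\ge\frac{1-e^{-m/(2T)}}{4N^2}\ge\frac1{8N^2}\ge\frac N4e^{-m/T}\ge1-\lambda_2.\qquad\square$$

### 6.3. A correction to the odd cycle bound

Theorem I.4.4 asserts that
$$1+\lambda_{\min}\ge\frac2{d^*}\Big(A+\frac B{e^{\delta/T}-1}\Big)^{-1}. \tag{8}$$
Let $\xi$ be the number of states of energy $0$. Theorem I.4.5 makes three claims. With its temperature thresholds written in exponential form, they read as follows.

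1. If $m>0$, $e^{\delta/T}\ge2$ and $e^{m/T}\ge N(A+B)/(2b_\Gamma\gamma_\Gamma)$, then $1-\rho(P)\ge\xi e^{-m/T}/(b_\Gamma\gamma_\Gamma d^*)$.
2. If $m>0$, $e^{\delta/T}\le2$ and $e^{m/T}\le\xi(A+B)/(2b_\Gamma\gamma_\Gamma)$, then $1-\rho(P)$ is at least the right side of (8).
3. If $m=0$, then $1-\rho(P)$ is at least a positive constant independent of $T$.

Claim 3 fails for two states as $T\to\infty$, by Note 4.1. The proof of (8) bounds the number of cycles through a loop by $b_\Sigma$, although the definition of $b_\Sigma$ excludes loops. The next example shows that (8) and Claim 1 fail.

EXAMPLE 6.1. Let $n\ge10$. Delete an edge $\{u,v\}$ from the complete bipartite graph $K_{n,n}$. Add a vertex $z$ adjacent to $u$ and $v$, and a vertex $y$ adjacent only to $z$. Put $H(z)=1$ and $H=0$ elsewhere, and take $e^{1/T}=2$. Then
$$N=2n+2,\quad \xi=2n+1,\quad d^*=n,\quad \Lambda=\{u,v,z,y\},\quad m=\delta=r^*=b_\Sigma=1.$$
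Let $f$ be $1$ and $-1$ on the two sides of $K_{n,n}$, and $0$ at $z$ and $y$. Then $\|f\|^2=2n$ and $D(f)=4n^2-3$, so (3) gives
$$1+\lambda_{\min}\le\frac3{2n^2}<\frac1{6n}.$$
The right side of (8), however, equals $1/(3n)$.

Any family of shortest paths is admissible and has $\gamma_\Gamma=3$. Each directed edge at $z$ carries exactly $2n+1$ paths. Any other directed edge carries at most $2n-1$ paths between vertices of $K_{n,n}$, and at most two with an endpoint in $\{y,z\}$. Thus $b_\Gamma=2n+1$. Claim 1 therefore applies and would give $1-\rho(P)\ge1/(6n)$, which is false.

Counting the loops repairs the bound. The proof is the argument of Diaconis and Stroock (1991).

**PROPOSITION 6.2.** *Let $b$ bound both $b_\Sigma$ and the number of chosen paths of positive length ending at any one state. With $b$ in place of $b_\Sigma$ in $A$ and $B$, inequality (8) holds for every $T>0$, and Claims 1 and 2 hold.*

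PROOF. Expanding $\langle f,(I+P)f\rangle$ gives
$$2d^*\|f\|^2-D(f)=\sum_{e=\{x,y\}\in E}w_e(f(x)+f(y))^2+\sum_x2d^*P(x,x)w(x)f(x)^2. \tag{9}$$
Put $\kappa=1/(2(1-e^{-\delta/T}))$. By (1), $2d^*P(x,x)\ge1/\kappa$ on $\Lambda$.

The chosen path $x=x_0,\dots,x_j\in\Lambda$ never goes uphill, because states outside $\Lambda$ have no higher neighbour. Write $f(x)$ as the alternating sum of the terms $f(x_{i-1})+f(x_i)$ and $f(x_j)$. The Cauchy–Schwarz inequality gives
$$w(x)f(x)^2\le(j+\kappa)\Big[\sum_{i=1}^jw(x_i)\frac{w(x_{i-1})}{w(x_i)}\big(f(x_{i-1})+f(x_i)\big)^2+\kappa^{-1}w(x_j)f(x_j)^2\Big].$$
Here the coefficient $w(x_{i-1})$ of the $i$th square is the weight $w_e$ of the $i$th edge. So each term in the brackets is at most the corresponding term of (9).

Sum over $x$. Each term of (9) is used by at most $b$ paths of positive length and at most one path of length zero. Its total coefficient is therefore at most
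$$b(r^*+\kappa)+\kappa=\frac12\Big(A+\frac B{e^{\delta/T}-1}\Big),$$
and (3) proves (8).

Consequently, $1-\rho(P)$ is at least the smaller of $\xi e^{-m/T}/(b_\Gamma\gamma_\Gamma d^*)$ and the right side of (8), by Theorem 4.1 and $\xi\le Z_T$. Compare both numbers with $2/(d^*(A+B))$. The first is the smaller one under the hypotheses of Claim 1, and the second under those of Claim 2. □
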